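\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lim}{\mathcal{L}}
\newcommand{\Nb}{\mathcal{N}}

\begin{document}
\title{Kohonen neural networks and square summability:\\ the ordered one-dimensional case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which non-increasing learning parameters $\eta(n)$ make the one-dimensional Kohonen algorithm converge a.e.\ to the same point from all ordered initial weights. The data have a positive $C^2$ density on $[0,1]$, and the neighborhood function is fixed and satisfies the usual decrease condition. We construct a smooth density, equal to $1$ outside an arbitrarily short interval, for which this convergence holds if and only if $\sum\eta(n)^2=\infty$ and $\eta(n)\log n\to0$. So square summability can spoil the convergence, as Bianchi, Calogero and Tirozzi suspected. The example is the worst possible: these two conditions give the convergence for every density of our class for which any learning parameter gives it. For such densities of class $C^\infty$, the decays $n^{-a}$ have a critical exponent, and its possible values are exactly $1,\frac34,\frac58,\frac7{12},\dots$ and their limit $\frac12$.
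\end{abstract}

\section{Introduction}

The Kohonen algorithm (\cite{Ko}) is widely used to divide a set of measurements, such as gene expression levels, into clusters. Each cluster is represented by a weight. At step $n$ some of the weights move towards a random datum, by an amount proportional to the \emph{learning parameter} $\eta(n)$. For the classification to be reproducible, the weights should converge a.e.\ (that is, with probability one) to a limit which depends neither on the sequence of data nor on their initial values.

The classical convergence theorems assume $\sum\eta(n)=\infty$ and $\sum\eta(n)^2<\infty$. Bianchi, Calogero and Tirozzi (\cite{BCT}), following Feng and Tirozzi (\cite{FT}), argued against the second condition. They stated a convergence theorem in which it is replaced by $\eta(n)\to0$. Their simulations suggested more, namely that square summability \emph{spoils} the convergence to a unique limit, and they left this as an open problem.

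Under the hypothesis of their theorem the suggestion is false (Remark \ref{r:hyp}). We show that it is nevertheless right when the learning parameter has to be chosen without knowing the distribution of the data. We work in dimension one, with ordered initial weights, non-increasing learning parameters, positive $C^2$ densities on $[0,1]$, and a fixed neighborhood function satisfying (\ref{H}) below. In this setting we prove that a learning parameter gives a unique limit \emph{whenever any learning parameter does} if and only if
\begin{equation}\label{S}
\sum_n\eta(n)^2=\infty,\qquad \lim_{n\to\infty}\eta(n)\log n=0 .
\end{equation}
One smooth density defeats all the square summable parameters at once. On the other hand, no density of this class requires a decay slower than $n^{-1/2}$, however large the network is. In particular the decay $\sqrt{6\log n}/(\sqrt n+1)$, selected numerically in \cite{BCT}, has this optimality property, and no classical choice has it. For $C^\infty$ densities we also find all the possible critical exponents of the decays $n^{-a}$.

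Section 2 describes the network, reviews the earlier results and states the theorems. Section 3 studies the effect of the rate of decay for a general density. Section 4 constructs the examples, and Section 5 collects the conclusions.

\section{The Kohonen Network}

\subsection{An intuitive description}

The weights follow a mean differential equation, perturbed by a noise whose total variance after step $n$ is of order $\sum_{j\ge n}\eta(j)^2$. Suppose that on the way to their limit they must cross a plateau, that is, an arc of equilibria. Only the noise can carry them across. If the total variance is finite, they may stop there. If it is infinite, they diffuse until they leave on the correct side.

One could imagine wider plateaus with narrow exits, which would call for still more noise. These do not occur for ordered weights in dimension one. The mean equation is monotone, and the Perron--Frobenius theorem allows only one neutral direction at the relevant equilibria. This is why the square of $\eta$ appears in (\ref{S}) for every size of the network.

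\subsection{Exact definition}

There are $N$ neurons. The neighborhood function $\Gamma:\mathbb Z\to[0,1]$ is even and non-increasing on $\{0,1,\dots\}$, with $\Gamma(0)=1$. As in \cite{BFP} we assume throughout that
\begin{equation}\label{H}
\Gamma(s)>\Gamma(s+1)\quad\text{for some integer $s\ge0$ with }2s+2\le N .
\end{equation}
This covers the step function of radius $s$ when $N\ge 2s+2$, in particular the winner-take-all rule ($s=0$), and every gaussian function of fixed width.

The data $\xi(1),\xi(2),\dots$ are independent with density $f$ on $[0,1]$. We always assume that $f$ is \emph{regular}, meaning positive and of class $C^2$ on $[0,1]$. A \emph{learning parameter} is a deterministic non-increasing sequence in $(0,1)$. The algorithm is
\begin{equation}\label{alg}
\omega(n+1)=\omega(n)+\eta(n)H(\omega(n),\xi(n+1)),\qquad H_i(w,x)=\Gamma(i-v)(x-w_i),
\end{equation}
where the winner $v=v(w,x)$ minimizes $|x-w_v|$. We denote by $\F_n$ the $\sigma$-algebra generated by the first $n$ data.

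The set $\Delta=\{0<w_1<\dots<w_N<1\}$ is preserved by (\ref{alg}). Indeed, for $i<v$ the new value of $w_{i+1}-w_i$ is
\[
(1-\eta\Gamma(i+1-v))(w_{i+1}-w_i)+\eta\,(\Gamma(i+1-v)-\Gamma(i-v))(x-w_i)>0 ,
\]
and the case $i\ge v$ follows by symmetry. Here and below, \emph{symmetry} means the reflection $x\mapsto1-x$, $i\mapsto N+1-i$, applied also to the density.

\begin{Definition}
A learning parameter is \emph{successful} for $f$ if there is a point $\tilde\omega$ such that $\omega(n)\to\tilde\omega$ a.e.\ for every $\omega(0)\in\Delta$.
\end{Definition}

This is the property called self organization in \cite{BCT}, restricted to ordered initial weights. For the winner-take-all rule with distinct weights, the order is only a choice of labels.

We write $w\le w'$ if $w_i\le w_i'$ for all $i$, and $w\ll w'$ if all these inequalities are strict. An inequality involving a set is meant for all its points. The letters $c,C$ denote positive constants which may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

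\subsection{General formulation}

The cell of neuron $v$ is $[b_{v-1},b_v]$, where $b_0=0$, $b_N=1$ and $b_j=(w_j+w_{j+1})/2$ otherwise. The mean field
\[
h_i(w)=\E H_i(w,\xi)=\sum_{v=1}^N\Gamma(i-v)\int_{b_{v-1}}^{b_v}(x-w_i)f(x)\,dx
\]
is extended by the last expression to a $C^3$ function on $\bar\Delta$. Its zeros are the \emph{equilibria}. For a function $F$ we write $\dot F=\nabla F\cdot h$.

A matrix is \emph{cooperative} if its off-diagonal entries are nonnegative. By the Perron--Frobenius theorem, an irreducible cooperative matrix $A$ has a simple real eigenvalue, with positive left and right eigenvectors, which exceeds the real parts of all the other eigenvalues. If the row sums are $\le0$ and not all zero, this eigenvalue is negative and $-A^{-1}$ has positive entries.

The cooperative structure of $h$ was found in \cite{Sa} and \cite{BFP}. The next two lemmas follow standard arguments for monotone flows (\cite{Hi}), and we include the proofs.

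\begin{Lemma}\label{l:flow}
The matrix $Dh$ is cooperative on $\bar\Delta$ and irreducible on $\Delta$. The equation $\dot w=h(w)$ defines a semiflow $\Phi_t$ on $\bar\Delta$, and for $t>0$:
\begin{enumerate}
\item $\Phi_t\bar\Delta\subset\Delta$, so all the equilibria lie in $\Delta$;
\item if $w\le w'$ and $w\ne w'$, then $\Phi_tw\ll\Phi_tw'$;
\item if $h(w)\ge0$ and $h(w)\ne0$, then $h(\Phi_tw)\gg0$, and likewise with the signs reversed.
\end{enumerate}
\end{Lemma}

\begin{proof}
The function $h_i$ depends on the weights other than $w_i$ only through $b_1,\dots,b_{N-1}$, and
\[
\partial h_i/\partial b_j=(\Gamma(i-j)-\Gamma(i-j-1))(b_j-w_i)f(b_j)\ge0 .
\]
On $\Delta$ this is positive for $j=i+s$ and for $j=i-s-1$.

On an interval $I$ of at least $2s+2$ integers, draw arrows from $i$ to $i+s$ and $i+s+1$ when $i+s+1\in I$. Draw arrows from $i$ to $i-s$ and $i-s-1$ when $i-s-1\in I$. Every $i$ falls under one of the two cases. In the first we have the path $i\to i+s+1\to i+1$ and, if $i-1\in I$, the path $i\to i+s\to i-1$. The second is symmetric. So the graph is strongly connected, and the choice $I=\{1,\dots,N\}$ gives the irreducibility.

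By convexity and continuity, $w+\eta h(w)\in\bar\Delta$ for $w\in\bar\Delta$ and $0<\eta<1$. Hence the Euler polygons, and therefore the solutions, stay in $\bar\Delta$.

Put $g_i=w_{i+1}-w_i$ for $0\le i\le N$, with $w_0=0$ and $w_{N+1}=1$. If $g_i=0$ at a positive time, then $\dot g_i=0$ at that time. For $0<i<N$ we have there
\[
\dot g_i=\sum_v(\Gamma(i+1-v)-\Gamma(i-v))\int_{b_{v-1}}^{b_v}(x-w_i)f(x)\,dx ,
\]
and every term is nonnegative. So the cells $i+s+1$ and $i-s$, when they exist, have length zero. The same holds for $i=0,N$, since $\dot g_0=h_1$, $\dot g_N=-h_N$ and $\Gamma(s)>0$. If cell $v$ has length zero then $g_{v-1}=g_v=0$. Thus the vanishing of the gaps spreads along the arrows of the graph on $\{0,\dots,N\}$. This contradicts $\sum g_i=1$ and proves 1.

Finally, $\Phi_tw'-\Phi_tw$ and $h(\Phi_tw)$ solve linear equations whose matrices are cooperative and, for $t>0$, have positive off-diagonal entries along all the arrows. This gives 2 and 3.
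\end{proof}

Define, with the supremum and infimum taken coordinatewise,
\[
\A=\{w\in\bar\Delta:h(w)\gg0\},\quad \B=\{w\in\bar\Delta:h(w)\ll0\},\quad \alpha=\sup\A,\quad\beta=\inf\B .
\]

\begin{Lemma}\label{l:order}
\begin{enumerate}
\item The sets $\A,\B$ are nonempty, $\alpha$ and $\beta$ are equilibria, $\A\ll\alpha$ and $\B\gg\beta$.
\item Let $K$ be nonempty, compact and invariant ($\Phi_tK=K$ for $t\ge0$). Then either $K\ge\beta$, or $\inf K$ is an equilibrium belonging to $K$.
\item If $h\ge0$ along a continuous curve in $\bar\Delta$ and one point of the curve is $\le\beta$, then the whole curve is $\le\beta$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By cooperativity,
\begin{equation}\label{kamke}
w\le w',\ w_i=w_i'\quad\Longrightarrow\quad h_i(w)\le h_i(w').
\end{equation}

1. Since $h(0)\ge0$ and $h_N(0)>0$, we have $\Phi_1(0)\in\A$. By (\ref{kamke}) the set $\A$ is closed under coordinatewise maxima. So $\alpha$ is a limit of points of $\A$, and $h(\alpha)\ge0$. If $h(\alpha)\neq0$, then $\Phi_1\alpha\in\A$ and $\Phi_1\alpha\gg\alpha$, which is absurd. For $p\in\A$ we have $p\ll\Phi_1p\le\alpha$. The statements on $\B$ are symmetric.

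2. Let $z=\inf K$. By monotonicity $\Phi_tz\le K$, so $\Phi_tz\le z$. If $z\in K$, then $\Phi_tz\in K$ and so $\Phi_tz=z$. If $z\notin K$, then $\Phi_tz\ll K$ for $t>0$, and $\Phi_tz\ll z$ by compactness. In this case $h(z)\le0$ and $h(z)\ne0$. Hence $\Phi_1z\in\B$ and $\beta\le\Phi_1z\le z$.

3. Let $p\in\B$. By (\ref{kamke}), a point of the curve which is $\le p$ is $\ll p$. So the set of such points is nonempty, open and closed in the curve. Now take the infimum over $p$.
\end{proof}

\subsubsection{The theorems of convergence}

Cottrell and Fort (\cite{CF}) proved the a.e.\ convergence of the ordered algorithm for uniform data. Fort and Pag\`es (\cite{FP}), Sadeghi (\cite{Sa}) and Bena\"\i m, Fort and Pag\`es (\cite{BFP}) treated more general densities and neighborhood functions. These works use square summable parameters, and the uniqueness of the limit in \cite{BFP} comes from a log-concavity assumption; see the survey \cite{CFP}. For general cooperative algorithms, Bena\"\i m (\cite{B00}) and Bena\"\i m and Faure (\cite{BF}) studied the convergence to equilibria which are not linearly unstable. That criterion does not exclude the degenerate equilibria which decide our problem.

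Degenerate equilibria of \emph{scalar} recursions were studied by Pemantle (\cite{Pe}) for steps $1/n$, and by Karatapanis (\cite{Ka}) for steps $n^{-a}$. The threshold $a=\frac12+\frac1{2k}$ for the scalar drift $|x|^k$ is due to Karatapanis. The idea of correcting a slow coordinate by the fast ones is familiar from the theory of diffusion along a manifold of equilibria (\cite{Kz}). What we add is the global characterization for networks of any size, and the realization of all the thresholds by densities.

We use one result of the general theory (\cite{B99}, Section 4 and Theorem 5.7; see also \cite{BF}, Section 2). Let $\Lim$ be the set of limit points of $\omega(n)$. Put $t(n,m)=\sum_{n\le j<m}\eta(j)$ and
\[
D_n=\max\{|\omega(m)-\Phi_{t(n,m)}\omega(n)|:\ m\ge n,\ t(n,m)\le2\}.
\]

\begin{Theorem}[Bena\"\i m]\label{t:ben}
Assume
\begin{equation}\label{W}
\sum_n\eta(n)=\infty,\qquad \eta(n)\log n\to0 .
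\end{equation}
For each $\delta>0$, the probability $\Prob(\sup_{j\ge n}D_j>\delta\mid\F_n)$ is bounded by a deterministic sequence tending to $0$. Almost everywhere, $D_n\to0$ and $\Lim$ is nonempty, compact and invariant.
\end{Theorem}

The first assertion follows from the inequalities of Azuma and Gronwall, which give the summable bound $\Prob(D_j>\delta\mid\F_j)\le 2N\exp(-c(\delta)/\eta(j))$ for large $j$. We now state our results, for any fixed $N$ and $\Gamma$ satisfying (\ref{H}).

\begin{Theorem}\label{t:ex}
There is a constant $\kappa=\kappa(N,\Gamma)>0$ with the following property. For every $\varepsilon\in(0,1)$ there is a $C^\infty$ density $f$ with
\begin{equation}\label{near}
1-\varepsilon\le f\le1+\kappa+\varepsilon,\qquad f=1\text{ outside an interval of length }\varepsilon,
\end{equation}
for which a learning parameter is successful if and only if it satisfies (\ref{S}). For the winner-take-all rule with $N$ even, one can take $\kappa=1/(N-1)$.
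\end{Theorem}

\begin{Theorem}\label{t:univ}
For a regular density the following are equivalent:
\begin{enumerate}
\item some learning parameter is successful;
\item $\alpha=\beta$;
\item every learning parameter satisfying (\ref{S}) is successful.
\end{enumerate}
The limit for any successful parameter is $\alpha$.
\end{Theorem}

\begin{Theorem}\label{t:exp}
Let $f$ be a positive $C^\infty$ density on $[0,1]$ for which some learning parameter is successful. There is $k\in\{1\}\cup\{2,4,6,\dots\}\cup\{\infty\}$ such that a learning parameter $\eta(n)\asymp n^{-a}$ is successful if $0<a<\frac12+\frac1{2k}$, and is not successful if $a>\frac12+\frac1{2k}$. For every $\varepsilon\in(0,1)$, each of these values of $k$ occurs for a density satisfying (\ref{near}).
\end{Theorem}

\begin{remark}
Theorems \ref{t:ex} and \ref{t:univ} give the characterization announced in the Introduction. A learning parameter is successful for all the regular densities which admit a successful one if and only if it satisfies (\ref{S}).
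\end{remark}

\begin{remark}\label{r:hyp}
The hypothesis of Theorem 2.2 of \cite{BCT}, read on $\Delta$, is $(w-\tilde\omega)\cdot h(w)<0$ for $w\ne\tilde\omega$. It leaves only one equilibrium. Lemmas \ref{l:nec} and \ref{l:conv} then show that a parameter is successful exactly when (\ref{W}) holds. So square summability is harmless under that hypothesis. Moreover the condition $\eta(n)\to0$ in that theorem has to be strengthened: the decay $1/\log n$ never gives a.e.\ convergence.
\end{remark}

\section{Studies of the rate of decay}

\subsection{First conditions}

The logarithmic threshold in the next lemma is the one familiar from weighted laws of large numbers and from Theorem \ref{t:ben}.

\begin{Lemma}\label{l:nec}
Every successful learning parameter satisfies (\ref{W}).
\end{Lemma}

\begin{proof}
Suppose $\sum\eta(n)<\infty$. Given $\epsilon>0$, start with all the weights below $\epsilon$ and choose $n$ with $\sum_{j\ge n}\eta(j)<\epsilon$. With positive probability the first $n$ data are below $\epsilon$, and then the weights stay below $2\epsilon$ forever. So $\tilde\omega=(0,\dots,0)$. By symmetry $\tilde\omega=(1,\dots,1)$, a contradiction.

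Suppose that $\eta(n)\log n\ge c$ for infinitely many $n$. Divide $[0,1]$ into $N+1$ equal intervals, and let $I_0,\dots,I_N$ be their middle thirds. Let $q\in(0,1)$ be the least of their probabilities, and put $l=\lfloor\log n/(2\log(1/q))\rfloor$. For large $n$ there are at least $n/(3l)$ disjoint blocks of $l$ steps between $n/2$ and $n$. The probability that none of them has all its data in a given $I_j$ is at most $\exp(-\sqrt n/(3l))$. By the Borel--Cantelli lemma, a.e.\ such a block exists for every $j$ and all large $n$.

If $\omega(n)$ converges, some $I_j$ is at distance at least $\delta=1/(3N+3)$ from all the limit weights. During a late block of data in $I_j$ each weight moves monotonically, and at each step the winner moves by at least $\eta(n)\delta/2$. So the $\ell^1$ displacement over the block is at least $l\eta(n)\delta/2$. This does not tend to zero, so convergence has probability zero.
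\end{proof}

The first steps may be large, so we must check that they cannot make an equilibrium inaccessible.

\begin{Lemma}\label{l:reach}
Assume (\ref{W}), and let $U$ be a neighborhood of an equilibrium $e$. For every $\omega(0)\in\Delta$ we have $\Prob(\omega(n)\in U)>0$ for all large $n$.
\end{Lemma}

\begin{proof}
Let $\chi_0,\dots,\chi_{N+1}$ be the piecewise linear hat functions with nodes $0,e_1,\dots,e_N,1$. For $w\in\Delta$ put $\psi_w=\sum_{j=0}^{N+1}w_j\chi_j$. This increasing homeomorphism of $[0,1]$ maps the cells of $e$ onto the cells of $w$.

Define $\hat\omega(n)$ by (\ref{alg}), with the same initial point, but with the data $\psi_{\hat\omega(n)}(\xi(n+1))$. Its mean field is affine:
\[
\hat h_i(w)=\sum_{j=0}^{N+1}q_{ij}(w_j-w_i),\qquad q_{ij}=\int_0^1\Gamma(i-v(e,x))\chi_j(x)f(x)\,dx .
\]
Since $\psi_e$ is the identity, $\hat h(e)=0$ and $\hat h(w)=\hat A(w-e)$. We have $q_{ij}\ge0$ and $q_{i,i\pm1}>0$. So $\hat A$ is cooperative and irreducible, its row sums are $\le0$, and the first one is negative. Thus $\hat A$ is stable and has a positive definite quadratic Lyapunov function $P$. The numbers $x_n=\E P(\hat\omega(n)-e)$ satisfy $x_{n+1}\le(1-c\eta(n))x_n+C\eta(n)^2$, so they tend to zero.

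Hence $\Prob(\hat\omega(n)\in U)>0$ for large $n$. The first $n$ modified data have a joint density on $[0,1]^n$. Since $f>0$, it follows that $\Prob(\omega(n)\in U)>0$.
\end{proof}

\begin{Lemma}\label{l:lock}
Assume (\ref{W}). Then $\Prob(\Lim\ge p)>0$ for each $p\in\A$. Almost everywhere, if one point of $\Lim$ is $\ge\alpha$, then $\Lim\ge\alpha$.
\end{Lemma}

\begin{proof}
Let $p\in\A$ and $\delta=\min_i(\Phi_1p-p)_i>0$. Recall that $\Phi_tp$ increases with $t$. Suppose that $\omega(n)\ge p$, that $D_j\le\delta$ for all $j\ge n$, and that $D_j\to0$. At the first $m$ with $t(n,m)\ge1$ we again have $\omega(m)\ge p$. In between, $\omega_i\ge p_i-D_n$ for all $i$. Iterating, we get $\Lim\ge p$.

The set $\{w\gg p\}$ is a neighborhood of every point $\ge\alpha$. So the second assertion follows from Theorem \ref{t:ben}. The first follows from that theorem and Lemma \ref{l:reach} with $e=\alpha$.
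\end{proof}

\subsection{Degenerate equilibria}

We call an equilibrium $e$ \emph{lower} if $e\not\ge\beta$, and \emph{upper} if $e\not\le\alpha$. The symmetry exchanges the two notions, so we treat only the first.

\begin{Lemma}\label{l:local}
Let $e$ be a lower equilibrium. There are vectors $\ell,r\gg0$, a function $\rho\ge0$ and a $C^3$ curve $\gamma$, the last two defined near $0$, with
\[
\gamma(0)=e,\qquad\gamma'(0)=r,\qquad \ell\cdot(\gamma(u)-e)=u,\qquad h(\gamma(u))=\rho(u)r .
\]
Use the coordinates $u=\ell\cdot(w-e)$ and $y=w-\gamma(u)\in\ell^\perp$. There are linear forms $m(u)$, of class $C^2$ in $u$ with $m(0)=0$, and a positive definite quadratic form $Q=Q(y)$, such that $\tau=u-m(u)y$ and $Q$ satisfy
\begin{gather}
|\tau-u|\le\tfrac12|u|,\qquad|\dot\tau-\rho|\le\tfrac12\rho+C|y|^2,\qquad \dot Q\le-|y|^2+C|u||y|\rho,\label{loc1}\\
|h(w)|\asymp\rho(u)+|y|\label{loc2}
\end{gather}
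in an open neighborhood $\Nb\subset\Delta$ of $e$. If $f$ is $C^\infty$, so is $\rho$.
\end{Lemma}

\begin{proof}
Since $\B\ge\beta$, a neighborhood of $e$ contains no point of $\B$. Let $\lambda$ be the Perron eigenvalue of $A=Dh(e)$, with left and right eigenvectors $\ell,r\gg0$ normalized by $\ell\cdot r=1$. We have $h(e+tr)=t\lambda r+o(t)$ for both signs of $t$. So $\lambda=0$, and $A$ is stable on $\ell^\perp$.

Let $\Pi$ be the projection on $\ell^\perp$ along $r$. The implicit function theorem solves $\Pi h(e+ur+\zeta)=0$ for $\zeta=\zeta(u)\in\ell^\perp$, as smooth as $h$, with $\zeta(0)=\zeta'(0)=0$. This defines $\gamma(u)=e+ur+\zeta(u)$ and $\rho$. We have $\rho\ge0$ because $\gamma(u)\notin\B$. Near $e$ we have $|\Pi h|\asymp|y|$ and $\ell\cdot h=\rho+O(|y|)$, which gives (\ref{loc2}).

Put $J(u)y=\ell\cdot Dh(\gamma(u))y$ and $B(u)y=Dh(\gamma(u))y-\gamma'(u)J(u)y\in\ell^\perp$. Taylor's formula gives
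\[
\dot u=\rho+J(u)y+O(|y|^2),\qquad \dot y=B(u)y-\rho\,\zeta'(u)+O(|y|^2).
\]
Here $J(0)=0$, and $B(0)$ is the restriction of $A$ to $\ell^\perp$. With $m=JB^{-1}$ the term $Jy$ cancels in $\dot\tau$:
\[
\dot\tau=\rho\,\bigl(1-m'(u)y+m(u)\zeta'(u)\bigr)+O(|y|^2).
\]
Choose $Q$ with $\nabla Q(y)\cdot Ay=-2|y|^2$ on $\ell^\perp$. Since $m(u)$ and $\zeta'(u)$ are $O(|u|)$, we obtain (\ref{loc1}) when $\Nb$ is small.
\end{proof}

We shall repeatedly use the fact that, for a $C^2$ function $F$, locally uniformly,
\begin{equation}\label{taylor}
\E\bigl(F(\omega(n+1))-F(\omega(n))\mid\F_n\bigr)=\eta(n)\dot F(\omega(n))+O(\eta(n)^2).
\end{equation}

\begin{Definition}
A learning parameter \emph{passes} a lower equilibrium $e$ if there are an open neighborhood $U$ of $e$ and a point $p\in\Delta$, with $p\gg U$ and $h(p)\ge0$, such that the following holds a.e.\ for every $\omega(0)\in\Delta$: if $\omega(n)\in U$ infinitely often, then $\omega(n)\ge p$ infinitely often. For upper equilibria the inequalities are reversed.
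\end{Definition}

\begin{Lemma}\label{l:pass}
A learning parameter satisfying (\ref{W}) passes the lower equilibrium $e$ in each of these cases:
\begin{enumerate}
\item $\sum\eta(n)^2=\infty$;
\item $\rho(u)\ge c|u|^k$ near $0$ for some finite $k\ge2$, and $\eta(n)\asymp n^{-a}$ with $0<a<\frac12+\frac1{2k}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{The region.} For small $d>0$ put
\[
V=\tau-d^{-2}Q,\qquad O=\{w\in\Nb: V>-d,\ u<d\},\qquad p=\gamma(d/2).
\]
Then $h(p)\ge0$ and $p\gg e$. On the larger set $O'=\{w\in\Nb:V\ge-2d,\ u\le2d\}$ we have $|u|\le4d$ and $Q\le5d^3$. So $O'$ is a compact subset of $\Nb$ on which $|y|=O(d^{3/2})$ and $d^{-2}|u||y|=O(d^{1/2})$. Using (\ref{loc1}), we can therefore fix $d$ so small that on $O'$:
\begin{itemize}
\item $\dot V\ge\frac14\rho+|y|^2$;
\item where $y=0$, we have $\nabla V=\ell+O(d)\gg0$;
\item where $u\ge d$, we have $w=\gamma(u)+O(d^{3/2})\ge p$.
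\end{itemize}
From now on the constants may depend on $d$.

The continuous function $\E(\nabla V(w)\cdot H(w,\xi))^2$ is positive on $O'$. Indeed, where $y\neq0$ it is at least $\dot V^2>0$, and where $y=0$ every datum above $w_N$ gives $\nabla V\cdot H>0$. Let $Z_n=V(\omega(n+1))-V(\omega(n))$. For $\omega(n)\in O$ and large $n$ we obtain
\begin{equation}\label{incr}
|Z_n|\le C\eta(n),\quad \E(Z_n\mid\F_n)\ge\eta(n)\dot V-C\eta(n)^2,\quad \E(Z_n^2\mid\F_n)\ge c\eta(n)^2 .
\end{equation}
For a large constant $M$ and all large $n$, this gives $\E(\exp(MZ_n)-1\mid\F_n)\ge\eta(n)^2$.

Suppose that $\omega(n_0)\in O$ at a large time $n_0$, and let $T$ be the next exit time from $O$. The steps are small, so $\omega(T)\in O'$ when $T<\infty$. The process $\exp(MV(\omega(n\wedge T)))$, $n\ge n_0$, is a bounded submartingale. Before $T$ it gains at least $c\eta(n)^2$ in conditional mean at each step.

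\emph{The exit time is finite.} In case 1 this follows from $\sum\eta(n)^2\Prob(T>n)<\infty$.

In case 2 we have $\dot V\ge c|V|^k$ on $O$. Fix a large $n$, and put $\lambda=\eta(n)^{1/(k+1)}$ and $F(t)=\arctan(t-t_0)$. Consider a step $j<T$ with $n\le j<2n$, and write $t=V(\omega(j))/\lambda$. By (\ref{incr}) and Taylor's formula, the conditional mean increment of $F(V/\lambda)$ at this step is at least
\[
\lambda^{2k}\bigl(c_1|t|^kF'(t)+\vartheta F''(t)-C\lambda\bigr)\qquad\text{for some }\vartheta\in[c_1,C_1].
\]
The constants do not depend on $n$ or $t_0$. Choose $t_0>0$ with $c_1t_0^k\ge2C_1$. For $t\ge t_0$ the first two terms add up to at least $\frac12c_1t^kF'(t)$, because $|F''|\le F'$. For $t\le t_0$ they add up to at least $c_1(|t|^kF'(t)+F''(t))$, because $F''\ge0$ there. Both lower bounds are continuous and positive. They stay away from zero at infinity, since $k\ge2$.

So for large $n$ the mean increment is at least $c\lambda^{2k}$. The range of $F$ has length $\pi$, hence
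\[
\Prob(T\ge2n)\le C/(n\lambda^{2k})\le Cn^{2ak/(k+1)-1}\to0 .
\]

\emph{The direction of exit.} Let $U=\{w\in O:V>-d/2,\ w\ll p\}$, and suppose $\omega(n_0)\in U$. At time $T$ either $V\le-d$, or $u\ge d$ and then $\omega(T)\ge p$. Optional stopping gives
\[
\exp(-Md/2)\le \exp(-Md)+C\,\Prob(\omega(T)\ge p\mid\F_{n_0}).
\]
Thus each late visit to $U$ is followed by a visit to $\{w\ge p\}$ with conditional probability bounded below. L\'evy's zero--one law completes the proof.
\end{proof}

\begin{Lemma}\label{l:trap}
Assume (\ref{W}), let $e$ be a lower equilibrium, and suppose that one of the following holds:
\begin{enumerate}
\item $e$ is an inner point of an arc of equilibria, and $\sum\eta(n)^2<\infty$;
\item $\rho(u)\le C|u|^k$ near $0$ for some finite $k\ge2$, and $\eta(n)\asymp n^{-a}$ with $\frac12+\frac1{2k}<a\le1$.
\end{enumerate}
Then for every $\omega(0)\in\Delta$ and every neighborhood $U$ of $e$, with positive probability $\omega(n)\in U$ for all large $n$.
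\end{Lemma}

\begin{proof}
We use the maximal inequality for supermartingales in the following form. Let $Y_n\ge0$ have conditional mean increments at most $\epsilon_n$ for $n_0\le n<T$, where $T$ is a stopping time and the $\epsilon_n\ge0$ are deterministic. If $Y_T\ge1$ on $\{T<\infty\}$, then
\begin{equation}\label{max}
\Prob(T<\infty\mid\F_{n_0})\le Y_{n_0}+\sum_{n\ge n_0}\epsilon_n .
\end{equation}

\emph{Case 1.} By (\ref{loc2}) the equilibria near $e$ lie on $\gamma$. So $u$ is continuous and injective along the arc near $e$, and $\rho=0$ in a neighborhood of $0$. By (\ref{loc1}) the function $F=\tau^2+Q\asymp|w-e|^2$ satisfies $\dot F\le0$ near $e$. For small $d$ put $Y_n=F(\omega(n))/d$, and let $T$ be the first $n\ge n_0$ with $Y_n\ge1$. By (\ref{taylor}) we can take $\epsilon_n=C\eta(n)^2$. For large $n_0$, Lemma \ref{l:reach} shows that with positive probability $\omega(n_0)$ is so near to $e$ that $Y_{n_0}<\frac12$. The conclusion follows from (\ref{max}).

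\emph{Case 2.} Put $V_\pm=\tau\pm KQ$, with $K$ a large constant. After shrinking $\Nb$, (\ref{loc1}) gives $\dot V_-\ge0$ and $\dot V_+\le2\rho-|y|^2$. Also $|u|\le2|V_+|+C|y|^2$, so a further shrinking gives
\[
\dot V_+\le C|V_+|^k .
\]
For small $d$, the set $O=\{w\in\Nb:V_->-2d,\ V_+<0\}$ has compact closure in $U\cap\Nb$, because $KQ<d$ and $|\tau|<2d$ on it.

The assumption on $a$ allows us to choose $\sigma$ with $\frac{1-a}{k-1}<\sigma<a-\frac12$. Put $X_n=n^\sigma V_+(\omega(n))$. If $\omega(n)\in O$, then $|X_{n+1}-X_n|\le Cn^{\sigma-a}$. If in addition $-2\le X_n\le-1$ and $n$ is large, then
\[
\E(X_{n+1}-X_n\mid\F_n)\le-\frac{\sigma}{2n}+Cn^{-a-(k-1)\sigma}+Cn^{\sigma-2a}\le0 .
\]
Suppose $\omega(n_0)\in O$ with $n_0$ large. Let $T$ be the first $n\ge n_0$ with $X_n\ge-1$ or $V_-(\omega(n))\le-2d$. Before $T$ the process stays in $O$. Writing $x^+=\max(x,0)$, put
\[
Y_n=\bigl((X_n+2)^+\bigr)^2+d^{-2}\bigl((-d-V_-(\omega(n)))^+\bigr)^2 .
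\]
Since $((x+z)^+)^2\le(x^+)^2+2x^+z+z^2$, inequality (\ref{max}) applies with the summable sequence $\epsilon_n=Cn^{2\sigma-2a}$. It remains to show that the event $\{\omega(n_0)\in O,\ Y_{n_0}=0\}$ has positive probability for arbitrarily large $n_0$.

Take a small ball around $e$ on which $V_->-d$, $\nabla V_+\ge\ell/2$ and $w_1>3e_1/4$. Inside this ball, a datum below $e_1/2$ raises no weight and lowers $w_1$ by at least $\eta(n)e_1/4$. So it lowers $V_+$ by at least $c\eta(n)$. Fix a small $\epsilon>0$. By Lemma \ref{l:reach}, at any sufficiently late time the process is as near to $e$ as we wish with positive probability. Follow this by a block of data below $e_1/2$, over which the sum of the $\eta(n)$ lies in $[\epsilon,2\epsilon]$. The process stays in the ball, and at the end $n_0$ of the block we have $V_+\le-c\epsilon/2$. For large $n_0$ this gives the required event.
\end{proof}

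\subsection{Convergence to a unique limit}

\begin{Lemma}\label{l:conv}
Let $\alpha=\beta$. A learning parameter which satisfies (\ref{W}) and passes every lower and every upper equilibrium is successful, with limit $\alpha$.
\end{Lemma}

\begin{proof}
Cover the lower equilibria by countably many of the open sets $U$ from the definition of passing. We work on the event of probability one where the corresponding implications hold, together with the conclusions of Theorem \ref{t:ben} and Lemma \ref{l:lock}.

Suppose that no point of $\Lim$ is $\ge\beta$. By Lemma \ref{l:order}, every nonempty compact invariant subset of $\Lim$ then contains an equilibrium. Choose an equilibrium $e\in\Lim$ with the largest sum of coordinates. It is lower, so it lies in one of the sets $U$, and this set is visited infinitely often. Hence $\Lim$ contains a point $w\ge p\gg e$. Since $h(p)\ge0$, we have $\Phi_tw\ge\Phi_tp\ge p$ for all $t$. The limit set of this orbit is a compact invariant subset of $\Lim$. It therefore contains an equilibrium $\ge p$, against the choice of $e$.

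So some point of $\Lim$ is $\ge\beta=\alpha$, and Lemma \ref{l:lock} gives $\Lim\ge\alpha$. By symmetry $\Lim\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:univ}]
Lemmas \ref{l:pass} and \ref{l:conv} show that 2 implies 3, and 3 clearly implies 1.

Let $\eta$ be successful, with limit $\tilde\omega$. It satisfies (\ref{W}) by Lemma \ref{l:nec}, so $\tilde\omega$ is an equilibrium by Theorem \ref{t:ben}. Lemma \ref{l:lock} and its symmetric version give $\alpha\le\tilde\omega\le\beta$. Suppose that $\alpha\ne\beta$.

If $\sum\eta(n)^2=\infty$, we may assume by symmetry that $\tilde\omega\ne\beta$. Then $\tilde\omega$ is lower, and $\eta$ passes it by Lemma \ref{l:pass}. This contradicts the convergence to $\tilde\omega$.

If $\sum\eta(n)^2<\infty$, apply Lemma \ref{l:local} to the lower equilibrium $\alpha$. For small $u>0$ we have $\gamma(u)\gg\alpha$, so $\gamma(u)\notin\A$ and $\rho(u)=0$. These points form an arc of lower equilibria. Lemma \ref{l:trap}, applied at an inner point different from $\tilde\omega$, again contradicts the convergence to $\tilde\omega$. Hence $\alpha=\tilde\omega=\beta$.
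\end{proof}

\begin{proof}[Proof of the first assertion of Theorem \ref{t:exp}]
We have $\alpha=\beta$. This point is neither lower nor upper, and every other equilibrium $e$ is one or the other. The function $\rho$ at $e$ is $C^\infty$, vanishes at $0$ and does not change sign. So its order of vanishing $k(e)$ is a positive even integer or $\infty$. Let $k=\sup_{e\ne\alpha}k(e)$, with $k=1$ if $\alpha$ is the only equilibrium.

Let $0<a<\frac12+\frac1{2k}$. Then (\ref{W}) holds. All the equilibria $e\ne\alpha$ are passed, by case 1 of Lemma \ref{l:pass} if $k=\infty$ and by case 2 otherwise. Lemma \ref{l:conv} gives success.

Let $a>\frac12+\frac1{2k}$. If $a>1$, Lemma \ref{l:nec} excludes success. Otherwise there are an equilibrium $e\ne\alpha$ and a finite $k'$ with $2\le k'\le k(e)$ and $a>\frac12+\frac1{2k'}$. By Lemma \ref{l:trap} the process stays near $e$ with positive probability. This excludes success, since the limit would have to be $\alpha$.
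\end{proof}

\section{Application to nearly uniform data}

We now prove Theorem \ref{t:ex} and the last assertion of Theorem \ref{t:exp}. We change the uniform density near a single cell boundary. The $N$ equilibrium equations then reduce to one scalar equation, which we can prescribe.

\subsection{Reduction to one equation}

Let $h^0$ be the mean field for $f=1$. Translating all the weights together, we see that the $i$-th row sum of $Dh^0(w)$ is
\[
-\Gamma(i-1)w_i-\Gamma(N-i)(1-w_i).
\]
So $Dh^0$, and its average over any segment in $\Delta$, is stable and invertible. Hence there is exactly one equilibrium $\omega^*$. Put $A=Dh^0(\omega^*)$.

Let $j=\lfloor N/2\rfloor$, $b(w)=(w_j+w_{j+1})/2$ and $b^*=b(\omega^*)$. Define
\[
\mu_i=\Gamma(i-j)-\Gamma(i-j-1),\qquad \nu_i(w)=\mu_i\,(b(w)-w_i).
\]
On $\Delta$ we have $\nu\ge0$ and $\nu_{j-s}>0$. Therefore
\begin{equation}\label{kappa}
z=-A^{-1}\nu(\omega^*)\gg0,\qquad \kappa=1/b(z)>0 .
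\end{equation}
This is the constant of Theorem \ref{t:ex}.

Consider for example the winner-take-all rule with $N$ even. Here $\omega_i^*=(2i-1)/(2N)$, and the only nonzero entries of $\nu(\omega^*)$ are $\nu_j=\nu_{j+1}=1/(2N)$. Moreover $(Az)_i=(z_{i+1}-2z_i+z_{i-1})/(4N)$, with $z_0=-z_1$ and $z_{N+1}=-z_N$. So $z_i=z_{N+1-i}=2i-1$ for $i\le j$, and $\kappa=1/(N-1)$.

We look for $f=1+\phi''$, where $\phi$ is smooth, supported very near $b^*$, and small in the $C^1$ norm. Then $\int f=1$. A primitive of $(x-w_i)\phi''$ is $(x-w_i)\phi'-\phi$. So $|h-h^0|\le C\|\phi\|_{C^1}$ on $\bar\Delta$, and all the zeros of $h$ are near $\omega^*$. In a fixed neighborhood of $\omega^*$ only the boundary $b(w)$ can meet the support of $\phi$, and there
\[
h(w)=h^0(w)+\phi'(b(w))\,\nu(w)-\phi(b(w))\,\mu .
\]

For real $p,q$ consider the smooth map, independent of $\phi$,
\[
G(w,p,q)=\bigl(h^0(w)+p\,\nu(w)-q\mu,\ b(w),\ q\bigr).
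\]
By (\ref{kappa}) its differential at $(\omega^*,0,0)$ is invertible, so $G$ is a local diffeomorphism. Write $G^{-1}(0,x,q)=(W(x,q),\Psi(x,q),q)$. At $(b^*,0)$ we have
\[
W=\omega^*,\qquad\Psi=0,\qquad\partial_xW=\kappa z,\qquad\partial_x\Psi=\kappa .
\]
For $x$ in a small fixed interval around $b^*$, put
\[
\bar w(x)=W(x,\phi(x)),\qquad R(x)=\phi'(x)-\Psi(x,\phi(x)).
\]
Then $\bar w'(x)\gg0$ when $\|\phi\|_{C^1}$ is small, and
\begin{equation}\label{red1}
h(\bar w(x))=R(x)\,\nu(\bar w(x)).
\end{equation}
For $x=b(w)$ we have $G(w,\phi'(x),\phi(x))=(h(w),x,\phi(x))$. Since $G$ is locally bi-Lipschitz, in a fixed neighborhood of $\omega^*$
\begin{equation}\label{red2}
|h(w)|\asymp|w-\bar w(x)|+|R(x)|,\qquad x=b(w).
\end{equation}
In particular the equilibria are exactly the points $\bar w(x)$ with $R(x)=0$.

\subsection{Choice of the density}

Fix a small $\epsilon>0$ and $k\in\{2,4,\dots\}\cup\{\infty\}$. Choose a smooth function $\theta$ on $\mathbb R$ such that:
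\begin{enumerate}
\item $\theta(t)=-t$ outside a compact subset of $(-\infty,0)$;
\item $\theta>0$ on $(-\infty,0)$, except that $\theta=0$ on $[-2,-1]$ if $k=\infty$, and $\theta$ has a zero of order $k$ at $-1$ if $k<\infty$;
\item $-1-\epsilon\le\theta'\le\epsilon$;
\item $\int(\theta(t)+t)\,dt=0$.
\end{enumerate}
To construct it, move to the left from $0$. Follow the line $-t$ up to a small height, descend slowly to the prescribed zero, and then climb slightly faster than the line until rejoining it. This gives 1--3 with $\epsilon/2$ in place of $\epsilon$. To get 4, add a bump with the required integral, supported in $[-2L,-L]$. For large $L$ its height is $O(L^{-1})$ and its slope is $O(L^{-2})$, so 1--3 are preserved. The function $g(t)=\int_{-\infty}^t(\theta(t')+t')\,dt'$ has compact support in $(-\infty,0)$.

Let $\Theta(x,q)$ be the value at $b^*$ of the solution of $dq/dx=\Psi(x,q)$ through $(x,q)$. It is smooth near $(b^*,0)$, and
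\[
\Theta(b^*,q)=q,\qquad\partial_q\Theta>0,\qquad\partial_x\Theta=-\Psi\,\partial_q\Theta .
\]
Hence, for any $\phi$,
\begin{equation}\label{pot}
\frac{d}{dx}\Theta(x,\phi(x))=\partial_q\Theta(x,\phi(x))\,R(x).
\end{equation}
The function $\Theta(x,0)$ vanishes at $b^*$ together with its derivative, and its second derivative there is $-\kappa$. So $\Theta(x,0)=-\frac\kappa2t(x)^2$ for a smooth local coordinate $t(x)$ with $t(b^*)=0$ and $t'(b^*)=1$. For small $\delta>0$, define $\phi$ near $b^*$ by
\[
\Theta(x,\phi(x))=\Theta(x,0)+\kappa\delta^2g(t(x)/\delta),
\]
and put $\phi=0$ elsewhere.

By the implicit function theorem, $\phi(x)=S(x,\kappa\delta^2g(t(x)/\delta))$ for a fixed smooth function $S$ with $S(x,0)=0$ and $\partial_2S(b^*,0)=1$. Thus $\phi$ is smooth, is supported within $O(\delta)$ of $b^*$, and vanishes in a neighborhood of $b^*$. Differentiating, we get
\[
\|\phi\|_{C^1}=O(\delta),\qquad \phi''(x)=\kappa\bigl(1+\theta'(t(x)/\delta)\bigr)+O(\delta).
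\]
Take first $\epsilon$ and then $\delta$ small. Then the reduction above applies, and $f=1+\phi''$ is a density satisfying (\ref{near}). By (\ref{pot}),
\begin{equation}\label{R}
R(x)=\frac{\kappa\,\delta\,t'(x)}{\partial_q\Theta(x,\phi(x))}\;\theta(t(x)/\delta),
\end{equation}
and the first factor is smooth and positive.

\subsection{The successful parameters}

We first check that $\alpha=\beta=\omega^*$. By (\ref{R}), the point $\omega^*=\bar w(b^*)$ is the largest equilibrium. Near it $h=h^0$, and the Perron eigenvalue of $A$ is negative. So small displacements from $\omega^*$ against the Perron vector lie in $\A$. Hence $\alpha\ge\omega^*$, and $\alpha=\omega^*$ because $\alpha$ is an equilibrium.

The equilibrium $\beta$ equals $\bar w(x_0)$ for some $x_0\le b^*$. By (\ref{red1}) and (\ref{R}), we have $h\ge0$ along $\bar w([x_0,b^*])$. Part 3 of Lemma \ref{l:order} gives $\omega^*\le\beta$, and so $\beta=\omega^*$.

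\begin{proof}[Proof of Theorem \ref{t:ex}]
Take $k=\infty$. By Theorem \ref{t:univ}, every parameter satisfying (\ref{S}) is successful. Conversely, a successful parameter satisfies (\ref{W}) and has limit $\omega^*$. The points $\bar w(x)$ with $-2\delta\le t(x)\le-\delta$ form an arc of lower equilibria. If $\sum\eta(n)^2$ were finite, Lemma \ref{l:trap} would keep the process near an inner point of this arc with positive probability. So (\ref{S}) holds.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{t:exp}]
The uniform density gives $k=1$, and Theorem \ref{t:ex} gives $k=\infty$. For finite even $k$, our density has exactly one equilibrium $e\ne\omega^*$. By (\ref{red2}) and (\ref{R}), $k$ is the least exponent for which $|h(w)|\ge c|w-e|^k$ near $e$. By (\ref{loc2}), this least exponent is the order of vanishing $k(e)$ of $\rho$.
\end{proof}

\section{Conclusion}

For ordered one-dimensional networks satisfying (\ref{H}) and regular densities, the non-increasing learning parameters which reach a unique limit whenever this is possible are exactly those with
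\[
\sum_n\eta(n)^2=\infty,\qquad\eta(n)\log n\to0 .
\]
In this sense the objection to square summability raised in \cite{BCT} is correct, and it cannot be extended to any parameter which satisfies these two conditions. For the density of Theorem \ref{t:ex}, every classical parameter misses the limit $\omega^*$ with positive probability from every ordered initial condition.

The failure is caused by degenerate equilibria. It does not occur for exactly uniform data, so it does not explain the simulations of \cite{BCT}, which have finite length and start from unordered weights. We have not treated unordered initial weights or multi-dimensional data, nor the borderline decay $a=\frac12+\frac1{2k}$ for finite $k\ge2$.

\end{document}
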